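# Hybrid Proximal Methods for Sums of Pseudomonotone Equilibrium Problems: Two Terms Are Tractable, Three Are Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies equilibrium problems on a compact convex set whose bifunction is a sum of pseudomonotone terms. Each term is convex and differentiable in its second argument and has a Lipschitz continuous diagonal gradient. Neither a common solution of the terms nor any monotonicity of the sum is assumed. First we construct a hybrid proximal method for two terms. It finds an $\varepsilon$-solution by solving auxiliary problems, each involving a single term restricted to a ball, and the number of these problems is polynomial in $1/\varepsilon$ and independent of the dimension. If both gradients are strongly pseudomonotone, gradient evaluations alone suffice. Next we prove that for three terms every algorithm needs $\exp(\Omega(\varepsilon^{-1/3}))$ evaluations in the worst case. This holds in dimension $O(1/\varepsilon)$, even when the auxiliary problems are solved for free.

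**Keywords:** equilibrium problems, variational inequalities, hybrid proximal point methods, pseudomonotonicity, splitting, oracle complexity.

## 1 Introduction

Hybrid versions of the proximal point method (PPM) treat several equilibrium problems (EPs) by working on one of them at a time. Mordukhovich, Panicucci, Pappalardo, and Passacantando [13] proved that such methods converge for two pseudomonotone problems, provided that these have a common solution. That hypothesis can be destroyed by arbitrarily small perturbations. Its natural replacement is the EP for the sum of the two bifunctions. On a compact set and with continuous convex data this problem is always solvable, and every common solution solves it.

Pseudomonotonicity, however, is not preserved by sums; see, e.g., [17]. Existing splitting methods assume that the terms are monotone [3] or that the sum is pseudomonotone [14]. The polynomial algorithms in [1, 16] rely on a Minty solution, which the sum need not have (Example 2.1). For general Lipschitz problems, the number of evaluations required is exponential in the dimension [8].

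In this paper we show that the tractability of the sum depends on the *number of terms*. For two terms we give a splitting method of polynomial, dimension-free complexity (Theorem 2.1). For three terms we prove an exponential lower bound in the same oracle model (Theorem 3.1). To our knowledge both results are new. The second contrasts with market equilibria, which are tractable for any fixed number of agents with suitable concave utilities [6].

Let $C\subset\mathbb R^n$ be nonempty, compact, and convex. Let $f_1,\dots,f_m$ be bifunctions with $f_i(x,x)=0$ and with $f_i(x,\cdot)$ convex and differentiable. We look for $\bar x\in C$ such that

$$\sum_{i=1}^m f_i(\bar x,y)\ge0\quad\text{for all }y\in C.\tag{EP}$$

Put $F_i(x):=\nabla_yf_i(x,x)$. By convexity, (EP) is equivalent to the following variational inequality with $F=\sum_iF_i$:

$$\langle F(\bar x),y-\bar x\rangle\ge0\quad\text{for all }y\in C.\tag{VIP}$$

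Consider the gap function $g_F(x):=\max_{y\in C}\langle F(x),x-y\rangle$. We call $x\in C$ an *$\varepsilon$-solution* if $g_F(x)\le\varepsilon$. Such a point satisfies $\sum_if_i(x,y)\ge-\varepsilon$ for all $y\in C$.

A mapping $F$ is *pseudomonotone* on $C$ if, with $\gamma=0$,

$$\langle F(x),y-x\rangle\ge0\implies\langle F(y),y-x\rangle\ge\gamma\|y-x\|^2\quad\text{for all }x,y\in C.\tag{1}$$

It is *$\gamma$-strongly pseudomonotone* if (1) holds with $\gamma>0$. Pseudomonotonicity of $f_i$, meaning that $f_i(x,y)\ge0$ implies $f_i(y,x)\le0$, yields that of $F_i$. We therefore work with the mappings $F_i$, under the following standing assumption.

**(A)** $\operatorname{diam}C\le1$, and each $F_i$ is pseudomonotone and $1$-Lipschitz on $C$ with $\|F_i\|\le1$.

The constants in (A) are a normalization. For diameter $D$, Lipschitz constant $L$, and bound $M$, replace $\varepsilon$ by $\varepsilon/(D\max\{M,LD\})$. The set $C$ is known, and computations that do not call the mappings $F_i$ are not counted.

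Section 2 describes the method for two terms, proves its complexity bound, and discusses its implementation. Section 3 contains the lower bound for three terms.

## 2 Hybrid PPM for the Sum of Two EPs

Let $m=2$, and let $S_i$ be the solution set of (VIP) for $F_i$ alone. Write $g_i:=g_{F_i}$ and $g^\lambda:=g_{\lambda F_1+(1-\lambda)F_2}$ for $\lambda\in[0,1]$. By (A) these functions are $2$-Lipschitz, and $g^\lambda(x)$ is convex in $\lambda$.

For $p\in C$ and $s\ge0$, the *Auxiliary Equilibrium Problem* (AEP) for $F_i$ is to find $x\in C\cap B(p,\sqrt{2s})$ such that

$$\langle F_i(x),z-x\rangle\ge0\quad\text{for all }z\in C\cap B(p,\sqrt{2s}).\tag{2}$$

By the classical existence theorem and Minty's lemma, the solution sets of (2) and the sets $S_i$ are nonempty, closed, and convex. Let $X_i(p,s)$ be the solution of (2) nearest to $p$. This is a proximal step specified by its length rather than by its regularization parameter, as with the ball oracles of [4].

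The idea of the method is to update the two radii so that the solutions of the AEPs depend nonexpansively on their center, in the spirit of the compensated law of demand [12, Section 2.F]. A small additional increase of the radii, together with a Halpern-type anchor [7], drives the center to a point that nearly solves some weighted sum $\lambda F_1+(1-\lambda)F_2$. We then search for $\lambda=1/2$. A search over weights goes back to Negishi [15]. Here the weight cannot be prescribed, so we bisect between whole orbits, as in the straddle orbit technique [2].

A *state* is a tuple $\omega=(q,p,s_1,s_2)\in C\times C\times\mathbb R_+^2$, where $q$ is the anchor. The distance between two states is the largest of the distances between their components. We write $a_+:=\max\{a,0\}$.

**Algorithm 1**

1. **(Initial Step).** Given $\varepsilon\in(0,1]$ and a small absolute constant $c_0>0$, set
$$\sigma=\frac\varepsilon4,\quad\rho=\frac\sigma{400},\quad\mu=\rho^2,\quad\zeta=\frac\mu{100},\quad\kappa=\frac\zeta{10},\quad\bar\eta=\kappa^2\sigma^2,$$
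$$T=\lceil100\mu/\bar\eta^2\rceil,\qquad\tau=c_0\zeta^2\bar\eta^4,\qquad\delta=c_0\tau^2.$$
Find $a_i\in C$ within $\delta$ of $S_i$ by solving (2) with $s=1$. For $r\in[-2T,2T+1]$ put
$$q(r):=a_1+\min\{r_+,1\}(a_2-a_1),\qquad\omega(r):=\big(q(r),\,q(r),\,(-r)_+,\,(r-1)_+\big).$$

2. **(Stopping Criterion).** Whenever a state with $g_{F_1+F_2}(p)\le\varepsilon$ is generated, stop and return $p$.

3. **(Proximal Step).** To compute the *successor* $(q,p^+,s_1^+,s_2^+)$ of a state, find $x_i\in C$ within $\delta$ of $X_i(p,s_i)$ for $i=1,2$, and set
$$u_i=p-x_i,\qquad p^+=\frac{x_1+x_2+\mu q}{2+\mu},\qquad d=p^+-p,\qquad\eta_i=\kappa^2\min\{(g_i(p)-\sigma)_+,\sigma\}^2,$$
$$s_i^+=\max\Big\{s_i+\langle u_i,d\rangle,\ \min_{z\in C}\Big[\tfrac12\|z-p^+\|^2+\big(\langle F_i(x_i),z-x_i\rangle+\eta_i\big)_+\Big]\Big\}.\tag{3}$$

4. **(Runs and Signs).** The *run* from a state is obtained by repeating the Proximal Step. It ends at the first state for which
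$$\Phi:=\tfrac12\big(\|u_1\|^2+\|u_2\|^2+\mu\|p-q\|^2\big)\ge2\mu.$$
A point $p$ has sign $+$ if $g^\lambda(p)\le\sigma$ for some $\lambda\in[1/2,1]$, and sign $-$ otherwise. A run has the sign of its last point $p$.

5. **(First Bisection).** Compute the runs from $\omega(-2T)$ and $\omega(2T+1)$. Bisect in $r$ until two runs of opposite signs are found whose first states are within $\delta$ of each other.

6. **(Update of the Pair).** Delete the first state from each of the two runs. Bisect the segment joining their new first states, computing a run from each midpoint, until two runs of opposite signs again start within $\delta$ of each other. Repeat Step 6.

The next theorem shows that all these steps can be carried out and bounds their number.

**Theorem 2.1. (polynomial complexity of Algorithm 1).** *Let $F_1,F_2$ satisfy (A), and let $c_0$ be a sufficiently small absolute constant. Then Algorithm 1 is well defined and returns an $\varepsilon$-solution for $F_1+F_2$ after $O(\varepsilon^{-20}\log(2/\varepsilon))$ Proximal Steps. Each step uses one AEP for each $F_i$, solved to within $\delta=\Theta(\varepsilon^{56})$, and a bounded number of evaluations of $F_1$ and $F_2$. The constants do not depend on $n$ or $C$.*

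**Proof.** Throughout the proof, $x_i,u_i,d,\Phi$, and the successor $\omega^+$ are defined with the exact values $x_i=X_i(p,s_i)$. Errors are accounted for in Part 5. A superscript $+$ marks a quantity evaluated at $\omega^+$. In Parts 1–3 we drop the index $i$.

*Part 1: the auxiliary problem.* Let $x=X(p,s)$ and $u=p-x$. A solution of (2) in the interior of the ball belongs to $S$. Since the ball is strictly convex, the solution set of (2) is therefore a singleton or a subset of $S$. Hence either $x=P_S(p)$, or the ball misses $S$ and $\|u\|^2=2s$. In both cases

$$\tfrac12\|u\|^2=\min\{s,\tfrac12\operatorname{dist}^2(p,S)\}.\tag{4}$$

If $x\notin S$, there is $t\ge0$ such that

$$\langle u,z-x\rangle\le t\langle F(x),z-x\rangle\quad\text{for all }z\in C.\tag{5}$$

For $s=0$ take $t=0$. For $s>0$ the point $p\in C$ is interior to the ball, so $-F(x)\in N_C(x)+\alpha(x-p)$ for some $\alpha\ge0$. Here $\alpha>0$ because $x\notin S$, and we take $t=1/\alpha$. Inequality (5) implies

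$$\|u\|\le t\qquad\text{and}\qquad t\,g(x)\le\|u\|.\tag{6}$$

Now let $x'=X(p',s')$ and $u'=p'-x'$. We claim the following.

(i) If $x\in S$, then $\langle u',x'-x\rangle\ge0$.

(ii) If $\langle F(x),x'-x\rangle>0$ or $\langle u,x'-x\rangle>0$, then $x'\notin S$ and $\langle u',x'-x\rangle\ge0$.

For (i), use $x'=P_S(p')$ when $x'\in S$, and otherwise use (1) and (5) at $x'$. For (ii), suppose first that $\langle F(x),x'-x\rangle>0$. Then (1) excludes $x'\in S$ and gives $\langle F(x'),x'-x\rangle\ge0$, so (5) at $x'$ applies. Suppose next that $\langle u,x'-x\rangle>0$. If $x\notin S$, then (5) returns us to the first case. If $x=P_S(p)$, then $x'\notin S$ and (i) applies.

By (ii) we may assume that $\langle u,x'-x\rangle\le0$, after exchanging the two points if necessary. If $\|p-p'\|\le r$ and $|s-s'|\le r$ with $r\le1$, then (4) gives

$$\|u'-u\|^2=\|u'\|^2-\|u\|^2-2\langle u,p'-p\rangle+2\langle u,x'-x\rangle\le4r.\tag{7}$$

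Thus $X$ is $1/2$-Hölder continuous with an absolute constant.

*Part 2: a quantitative form of (1).* Let $x,x+h\in C$ and $g:=g(x)>0$. Suppose that $\|h\|\le g/8$ and $a:=-\langle F(x),h\rangle\ge0$. We claim that

$$\langle F(x+h),h\rangle\ge-a\,(1+10\|h\|/g).\tag{8}$$

If $a\ge g\|h\|$, this follows from Lipschitz continuity. Otherwise put $\nu:=a/(g-4\|h\|)<2\|h\|$. Choose $v\in C-x$ with $\langle F(x),v\rangle=-g$. Then $x+\nu v\in C$ and

$$\langle F(x+\nu v),h-\nu v\rangle\ge-a+\nu g-\nu(\|h\|+\nu)\ge0.$$

By (1) we get $\langle F(x+h),h\rangle\ge\nu\langle F(x+h),v\rangle\ge-\nu(g+\|h\|)$, which implies (8).

*Part 3: one proximal step.* Put $h:=x^+-x$ and

$$\theta:=\tfrac12\|u^+\|^2-\tfrac12\|u\|^2-\langle u,d\rangle.$$

Since $d=h+u^+-u$, we have the identities

$$\theta=\tfrac12\|u^+-u\|^2-\langle u,h\rangle,\qquad\tfrac12\|h\|^2=\tfrac12\|d\|^2-\theta-\langle u^+,h\rangle.\tag{9}$$

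For every state,

$$0\le\theta\le\tfrac12\|d\|^2+\eta.\tag{10}$$

If $x^+\notin S$, the lower bound follows from $\frac12\|u^+\|^2=s^+$ and (3). If $x^+\in S$, it follows from (ii) and (9). For the upper bound, use $\|u^+\|\le\|p^+-x\|$ when $x\in S$, and take $z=x$ in (3) when $x\notin S$.

Call a state *small* if $\|u_1\|,\|u_2\|\le4\rho$. For a small state we have $\|d\|\le5\rho$. Then (10) gives $\|u^+\|\le10\rho$, and so $\|h\|\le19\rho$. If in addition $\eta>0$, then $g(p)>400\rho$. By the Lipschitz continuity of $g$ and (6),

$$x,x^+\notin S,\qquad t,t^+\le\tfrac12,\qquad\|h\|\le g(x)/8,\qquad\sqrt\eta\le\kappa\,g(x).\tag{11}$$

We next show that for a small state with $\eta>0$,

$$\theta\ge t\eta\qquad\text{and}\qquad\theta+\|d\|^2\ge\eta^2/8.\tag{12}$$

For $z\in C$ write $w=\|z-x-d\|$ and $b=\langle F(x),z-x\rangle+\eta$. By (5) and $t\le1/2$, the expression in square brackets in (3) satisfies

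$$\tfrac12\|u\|^2+\langle u,d\rangle-\langle u,z-x\rangle+\tfrac12w^2+b_+\ \ge\ \tfrac12\|u\|^2+\langle u,d\rangle+t\eta+\tfrac12(w^2+b_+).$$

Since $\frac12\|u^+\|^2=s^+$, the first estimate in (12) follows. The second is clear from (10) if $\|d\|\ge\eta/2$. Otherwise $b\ge\eta/2-w$, and hence $w^2+b_+\ge\eta^2/4$.

The main estimate is that, when both $\omega$ and $\omega^+$ are small,

$$-\langle u^+,h\rangle\le(1+\zeta)\theta^++\zeta\big(\|d\|^2+\|h\|^2\big).\tag{13}$$

The right-hand side is nonnegative. By (i) and (ii), we may therefore assume that $x\notin S$, $u^+\ne0$, and $a:=-\langle F(x),h\rangle\ge0$. Three cases remain.

- *The first term in (3) attains the maximum.* Then $\theta\le0$, so $\theta=0$ and $\langle u,h\rangle=\frac12\|u^+-u\|^2$. If $u^+\ne u$, then (ii) gives $\langle u^+,h\rangle\ge0$. If $u^+=u$, then $\langle u^+,h\rangle=0$.

- *The second term attains the maximum and $\eta=0$.* The penalty in (3) vanishes on the segment $[x,x^+]$. Hence $x^+$ is the point of this segment nearest to $p^+$, and $\langle u^+,h\rangle\ge0$.

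- *The second term attains the maximum and $\eta>0$.* Then $a\le\eta$. Indeed, otherwise the penalty vanishes near $x^+$, and moving from $x^+$ toward $p^+$ gives a value below $s^+$. By (5), (8), and (11),
$$-\langle u^+,h\rangle\le t^+\big(\eta+10\kappa\sqrt\eta\,\|h\|\big)\le t^+\big(\sqrt{\eta^+}+2\kappa\|d\|+5\kappa\|h\|\big)^2,$$
where we used that $\sqrt\eta$ is a $2\kappa$-Lipschitz function of $p$. The last expression is at most
$$(1+\zeta)t^+\eta^++t^+(1+1/\zeta)\kappa^2\big(8\|d\|^2+50\|h\|^2\big).$$
By (10) and (12) at $\omega^+$ we have $t^+\eta^+\le\theta^+$. Since $t^+\le1/2$ and $\kappa=\zeta/10$, we obtain (13).

*Part 4: a Lyapunov function.* Put $\Theta:=\theta_1+\theta_2$. The definition of $p^+$ gives

$$(2+\mu)d=-u_1-u_2-\mu(p-q),\qquad(2+\mu)d^+=h_1+h_2.\tag{14}$$

Consequently,

$$\Phi^+=\Phi+\Theta-(2+\mu/2)\|d\|^2,\qquad\|h_1\|^2+\|h_2\|^2\ge(2+2\mu)\|d^+\|^2.\tag{15}$$

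Define

$$E:=(1+96\zeta)\|d\|^2-(1+\zeta)\Theta,\qquad V:=\Phi-\frac E{10\zeta},$$

$$\mathcal A_k:=\big\{\omega:\ E\le\bar\eta,\ \ \Phi\le3\mu,\ \ V\ge(k-1)\bar\eta^2/20\big\},\qquad k=0,1,\dots$$

Let $\omega\in\mathcal A_k$. By (10) we have $\Theta\le\|d\|^2+2\bar\eta$, and hence $95\zeta\|d\|^2-3\bar\eta\le E\le\bar\eta$. With the chosen parameters, this and (15) yield

$$\|d\|\le\mu,\qquad|V-\Phi|\le\mu/100,\qquad\Phi^+\le\Phi+2\bar\eta.\tag{16}$$

In particular, $\omega$ and $\omega^+$ are small, and $\mathcal A_k=\emptyset$ for $k>T$.

Insert (13) into (9), sum over $i$, and apply (15). Since $(1-2\zeta)(1+\mu)\ge1+96\zeta$, we obtain

$$E^+\le(1+2\zeta)\|d\|^2-\Theta=E-94\zeta\|d\|^2+\zeta\Theta.\tag{17}$$

Thus $E^+\le E-93\zeta\|d\|^2+2\zeta\bar\eta$. Using $E\le2\|d\|^2$ and treating the cases $E\ge\bar\eta/2$ and $E<\bar\eta/2$ separately, we get

$$E^+\le(1-\zeta)\bar\eta.\tag{18}$$

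Moreover, (15) and (17) give $V^+-V\ge0.9(\Theta+\|d\|^2)$. If $p$ is not an $\varepsilon$-solution, then $g_i(p)>2\sigma$ for some $i$, so that $\eta_i=\bar\eta$. By (12),

$$V^+\ge V+\bar\eta^2/10.\tag{19}$$

*Part 5: errors and the length of runs.* From now on we consider only states that do not meet the Stopping Criterion. By (4) and (7), the quantities $\omega^+$, $\Phi$, and $E$ are $1/2$-Hölder functions of $\omega$ at distances at most $1$, with an absolute constant. The formulas of the Proximal Step are Lipschitz in $x_1,x_2$. Hence, for small $c_0$:

- the computed value of $\Phi$ is within $\mu/100$ of the exact one;
- the computed successor of any state within $\delta$ of $\omega$ lies within $\tau$ of $\omega^+$;
- moving a state by at most $\tau$ changes $\Phi$ and $E$ by at most $\zeta\bar\eta^2/10$, and $V$ by at most $\bar\eta^2/20$.

Together with (16), (18), and (19), this proves the following statement.

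(iii) If $\omega\in\mathcal A_k$ is not the last state of its run, then every state $\omega'$ within $\tau$ of $\omega^+$ belongs to $\mathcal A_{k+1}$ and satisfies $V(\omega')\ge V(\omega)$.

At each state $\omega(r)$ we have $p=q$ and $\|u_i\|\le\delta$. Therefore $\Phi\le\delta^2$ and $E\le2\delta^2$, so $\omega(r)\in\mathcal A_0$. By (iii), a run that starts in some $\mathcal A_k$ has at most $T+1$ states.

*Part 6: signs.* Call $p$ *balanced* if $g^\lambda(p)\le\sigma$ for some $\lambda\in[0,1]$. We claim that $p$ is balanced for every $\omega\in\mathcal A_k$ with $\Phi\ge\mu$.

If $x_i\in S_i$ for some $i$, then $g_i(p)\le8\rho\le\sigma$. Otherwise $\|u_1\|^2+\|u_2\|^2\ge\mu$ and (6) give $t_1+t_2\ge\rho$. By (5),

$$t_i\langle F_i(p),p-z\rangle\le\langle u_i,p-z\rangle+8\rho\,t_i\quad\text{for all }z\in C.$$

By (14) and (16) we have $\|u_1+u_2\|\le4\mu$. Summing over $i$, we get $g^\lambda(p)\le12\rho\le\sigma$ for $\lambda=t_1/(t_1+t_2)$. This proves the claim.

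Next, two balanced points within $\sigma/2$ of each other have the same sign. Suppose that $p$ has sign $+$ and $p'$ has sign $-$. Then $g^\lambda(p)\le\sigma$ and $g^{\lambda'}(p)\le2\sigma$ for some $\lambda'<1/2\le\lambda$. Convexity gives $g^{1/2}(p)\le2\sigma$, so $p$ would have met the Stopping Criterion.

Along the run from $\omega(-2T)$, the number $s_1$ decreases by at most $1$ per step. It therefore stays above $1/2$, and so $x_1\in S_1$ throughout. The last point satisfies $g^1(p)\le\sigma$ and has sign $+$. In the same way, the last point of the run from $\omega(2T+1)$ satisfies $g^0(p)\le\sigma$. Its sign is $-$, since otherwise $g^{1/2}(p)\le\sigma$. Thus Step 5 is well defined.

*Part 7: termination.* Suppose that Step 6 begins with two runs of opposite signs, starting from states $\omega,\omega'\in\mathcal A_k$ within $\delta$ of each other. Neither run can consist of a single state. Indeed, if the run from $\omega$ did, then $\Phi(\omega),\Phi(\omega')\ge1.8\mu$. By (iii) and (16), we would have $\Phi\ge\mu$ along the entire run from $\omega'$. The point $p$ of $\omega$ and all points of that run would then be balanced, with consecutive distances at most $\mu+\tau\le\sigma/2$. By Part 6 the two runs would have the same sign, a contradiction.

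Hence both first states can be deleted. The new first states, and the segment joining them, lie within $\tau$ of $\omega^+$. By (iii) this segment is contained in $\mathcal A_{k+1}$. Since $\mathcal A_{T+1}=\emptyset$, the Stopping Criterion must be met within $T+1$ executions of Step 6.

Each bisection uses $O(\log(2/\varepsilon))$ runs, and each run has at most $T+1$ states. As $T=O(\varepsilon^{-10})$, the proof is complete. $\triangle$

The following remarks concern the implementation and scope of the method.

**Remark 2.1. (solving the AEPs).** Suppose that $F_i$ is $\gamma$-strongly pseudomonotone with $\gamma\le1$. Then (2) has a unique solution. The projection iteration with step $\gamma$ reduces the squared distance to it by the factor $(1+\gamma^2)^{-1}$ at every step [11]. Hence, for two such mappings, Algorithm 1 can be implemented with

$$O\big(\gamma^{-2}\varepsilon^{-20}\log^2(2/\varepsilon)\big)$$

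evaluations of $F_1,F_2$ and no other access to them. For merely pseudomonotone mappings, Theorem 2.1 counts AEPs solved to a prescribed distance, the kind of accuracy also required in [13]. We do not know whether polynomially many evaluations alone suffice in that case.

**Remark 2.2. (the exponent).** We have not tried to optimize the exponent $20$. The theorem establishes polynomial complexity and makes no claim of practical efficiency.

### 2.1 An example

**Example 2.1.** On the unit disk of $\mathbb R^2$ consider

$$F_1(x)=(x_2,\,-x_1-2),\qquad F_2(x)=\big(0,\ 2+x_2(2\|x\|^2-1)\big).$$

The first mapping is monotone. The second is a constant vector times a positive function, so it is pseudomonotone. Their sum $F$ satisfies

$$\langle F(x),x\rangle=x_2^2(2\|x\|^2-1).$$

A solution of (VIP) on the unit circle would have $x_2=0$ and $F(x)=0$, which is impossible. Hence the origin is the only solution. It does not solve the problem for $F_2$, so there is no common solution, and the hypothesis of [13] fails. Since $\langle F(x),x\rangle$ takes negative values, there is no Minty solution either. Moreover, $\|x\|$ is nondecreasing near the origin along the flow $\dot x=-F(x)$, so no nonconstant trajectory converges to the solution. Theorem 2.1 nevertheless applies after scaling.

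## 3 A Lower Bound for the Sum of Three EPs

In this section we show that Theorem 2.1 has no analogue for three terms. The idea is to embed a planar fixed point problem on an exponentially large grid. A skew-symmetric mapping and a pseudomonotone mapping can balance each other along an exponentially long curve. Two such curves provide the coordinates of the grid, and the fixed point problem is encoded only in the magnitudes of the two pseudomonotone mappings.

We use the following result of Chen and Teng [5, Theorem 2.2]; for deterministic algorithms see [8]. A *Brouwer function* is a map $\chi:\{0,\dots,K\}^2\to\{0,\pm e_1,\pm e_2\}$ such that $v+\chi(v)$ always lies in the grid and

$$\|\chi(v)-\chi(v')\|_\infty\le1\quad\text{whenever }\|v-v'\|_\infty\le1.$$

Every Brouwer function has a zero. Any randomized algorithm that finds a zero makes $\Omega(K)$ expected queries on some Brouwer function.

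**Theorem 3.1. (exponential complexity for three terms).** *There is an absolute constant $c>0$ with the following property. For every sufficiently small $\varepsilon>0$ there are a polytope $C\subset\mathbb R^n$ with $n=O(1/\varepsilon)$ and a family of triples $(F_1,F_2,F_3)$ satisfying (A) such that:*

*(a) each $F_i$ is $\varepsilon$-strongly pseudomonotone, and $F_3$ is a fixed affine strongly monotone mapping;*

*(b) every randomized algorithm that finds an $\varepsilon$-solution for $F_1+F_2+F_3$ makes at least $\exp(c\,\varepsilon^{-1/3})$ expected evaluations on some triple of the family.*

*Assertion (b) remains true if the algorithm may solve, at no cost, the variational inequality for any single $F_i$ on any nonempty closed convex subset of $C$.*

**Proof.** The notation of this proof is independent of Section 2. Fix a large integer $W$, an absolute constant to be chosen below, and put $\delta=1/W$. Constants in terms written $O(\delta)$ do not depend on $W$. Given $K$, set

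$$N=KW,\qquad J=\{0,\dots,N\},\qquad m=\lceil\log_2(N+1)\rceil+1,$$

$$\beta=\delta^{-1}\ln(N/\delta),\qquad\varphi(k)=\max\{-1,\min\{1,k/W\}\}.$$

*Part 1: the feasible set.* We use the standard dyadic representation of threshold functions. Let $a_j$ be the indicator vector of the $m$ dyadic subintervals of $\{0,\dots,2^{m-1}-1\}$ that contain $j$. Every set $\{j\ge s\}$ in this range is a disjoint union of at most $m$ dyadic intervals. Furthermore,

$$\varphi(j-s)=\frac1W\sum_{k=1}^W\big(\mathbf 1_{j\ge s+k}+\mathbf 1_{j\ge s-k+1}-1\big).$$

Hence $\varphi(j-s)=\langle a_j,b_s\rangle$ for some vectors $b_s$ with $\|b_s\|\le3\sqrt m$.

Apply the Johnson–Lindenstrauss lemma [10] with distortion $\delta/(3m)$. It maps these $2(N+1)$ vectors into dimension $O(m^3)$, keeps their norms $O(\sqrt m)$, and changes each $\langle a_j,b_s\rangle$ by at most $\delta$. We keep the same names for the images.

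Put $\xi_j=(a_j,b_j)$ and define the skew-symmetric matrix $Q$ by $Q(a,b)=\frac12(b,-a)$. The numbers $A(j,s):=\langle Q\xi_s,\xi_j\rangle$ satisfy

$$A(j,s)=-A(s,j),\qquad|A(j,s)-\varphi(j-s)|\le\delta.\tag{20}$$

Let $P=\operatorname{conv}\{\xi_j:j\in J\}$ and $C=(P\times[-1,1])^2$, with points $z=(x_1,y_1,x_2,y_2)$. Put $R=\max_{z\in C}\|z\|=O(\sqrt m)$ and $\gamma=\delta/R^2$.

*Part 2: two pseudomonotone direction fields.* For $i=1,2$ and $s\in J$ put

$$\ell_{i,s}(z)=\langle Q\xi_s,x_i\rangle+y_i+\tfrac\gamma2\|z\|^2.$$

Dropping the index $i$, define a probability vector $\pi(z)$ on $J$ by

$$\pi_s=\min\Big\{e^{\beta\ell_s},\ 1-\sum_{j>s}\pi_j\Big\}\quad(s=N,\dots,1),\qquad\pi_0=1-\sum_{j>0}\pi_j.$$

Set $G(z)=\sum_s\pi_s(z)\nabla\ell_s(z)$.

The weights $w_s=\pi_se^{-\beta\ell_s}$ form a vector $(0,\dots,0,\vartheta,1,\dots,1)$ with $\vartheta>0$. Here $\vartheta\le1$ unless $\vartheta$ is in position $0$. Any two such vectors are comparable coordinatewise.

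Suppose that $\langle G(z),z'-z\rangle\ge0$. The convexity of $\ell_s$ and Jensen's inequality give

$$\sum_sw_s(z)e^{\beta\ell_s(z')}\ge1=\sum_sw_s(z')e^{\beta\ell_s(z')}.$$

Hence $w(z')\le w(z)$, and so $\sum_sw_s(z')e^{\beta\ell_s(z)}\le1$. A second use of Jensen's inequality yields

$$0\ge\sum_s\pi_s(z')\big(\ell_s(z)-\ell_s(z')\big)=\langle G(z'),z-z'\rangle+\tfrac\gamma2\|z-z'\|^2.$$

Thus $G$ is $\gamma/2$-strongly pseudomonotone.

For arbitrary $z,z'$, order them so that $w(z')\le w(z)$, and put $r=\max_s|\ell_s(z)-\ell_s(z')|$. Then $\pi_s(z')\le e^{\beta r}\pi_s(z)$ for all $s$, whence

$$\|\pi(z)-\pi(z')\|_1\le2\beta r=O(\beta R)\|z-z'\|.\tag{21}$$

*Part 3: the instances.* For $0\le k\le K$ define

$$H_k(s)=(1-|s/W-k|)_+,\qquad v_k(\pi)=\Big(\sum_s\pi_sH_k(s)-\delta\Big)_+.$$

The functions $H_k$ sum to $1$ on $J$. Hence $\sum_kv_k\le1$, and at most $W$ of the numbers $v_k$ are nonzero.

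Let $\pi^i,G_i$ denote the objects of Part 2 for the index $i$. Given a Brouwer function $\chi=(\chi_1,\chi_2)$, set

$$\lambda_i(z)=1-\frac12\sum_{k,l}v_k(\pi^1(z))\,v_l(\pi^2(z))\,\chi_i(k,l)\in\big[\tfrac12,\tfrac32\big],$$

$$F_1=\lambda_1G_1,\qquad F_2=\lambda_2G_2,\qquad F_3(z)=(-Qx_1,-1,-Qx_2,-1)+\gamma z.$$

All three mappings are $\gamma/4$-strongly pseudomonotone, and $F_3$ is strongly monotone. Their norms are $O(R)$, and by (21) their Lipschitz constants are $O(\beta R^2)$.

One evaluation can be simulated with at most $W^2$ queries to $\chi$. A positive factor does not change the solutions of a variational inequality. Therefore the solution of any problem for a single $F_i$ is independent of $\chi$ and costs no queries.

*Part 4: approximate solutions concentrate.* Let $z$ be a $\delta$-solution for $F_1+F_2+F_3$. Fix $i\in\{1,2\}$ and drop it from the notation. Put

$$\bar\ell=\sum_s\pi_s\ell_s,\qquad A(j,\pi)=\sum_s\pi_sA(j,s).$$

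Test the variational inequality at the point obtained from $z$ by replacing its $i$th block $(x,y)$ with $(\xi_j,y')$. The multiples of $\gamma z$ contribute at most $8\delta$ in absolute value. Using the skew symmetry of $Q$, we obtain

$$\lambda A(j,\pi)+\ell_j-\lambda\bar\ell+(\lambda-1)\big(y'+\tfrac\gamma2\|z\|^2\big)\ge-9\delta.$$

The choice $y'=-\operatorname{sign}(\lambda-1)$ gives

$$\lambda A(j,\pi)+\ell_j-\lambda\bar\ell\ge|\lambda-1|-10\delta\quad\text{for all }j\in J.\tag{22}$$

Averaging over $j$ with the weights $\pi_j$ and using (20), we get

$$(1-\lambda)\bar\ell\ge|\lambda-1|-10\delta.\tag{23}$$

Since $x\in P$, relation (20) also implies

$$|\ell_s|\le3,\qquad\ell_s\le\ell_0+2\delta,\qquad\ell_s\le\ell_{s+1}+3\delta.$$

We now show that there is $s^*\in J$ with

$$\sum_s\pi_s\,\varphi(|s-s^*|)=O(\delta).\tag{24}$$

*Case 1: $\ell_N\ge0$.* Then $\pi_N=1$, so (24) holds with $s^*=N$. Since $\bar\ell\ge0$, inequality (23) gives $\lambda\le1+10\delta$.

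*Case 2: $\ell_0\le-3\delta$.* Then $\ell_s\le-\delta$ for all $s$. Since $Ne^{-\beta\delta}=\delta$, we have $\pi_0\ge1-\delta$, so (24) holds with $s^*=0$. Since $\bar\ell\le0$, inequality (23) gives $\lambda\ge1-10\delta$.

*Case 3: $\ell_N<0$ and $\ell_0>-3\delta$.* If $\pi_s>0$ and $s<N$, then $e^{\beta\ell_{s+1}}=\pi_{s+1}<1$. Thus $\ell_s\le3\delta$ on the support of $\pi$. The indices with $\ell_s<-3\delta$ carry mass at most $\delta$. Therefore $\sum_s\pi_s|\ell_s|\le6\delta$, and (23) gives $|\lambda-1|=O(\delta)$.

By (22), the negative part of $A(\cdot,\pi)$ has $\pi$-mean $O(\delta)$. The function itself has mean zero, so its absolute value has mean $O(\delta)$. By (20), the same is true of

$$\psi(j):=\sum_k\pi_k\varphi(j-k).$$

Let $j,j',k$ be independent with law $\pi$. The function $\varphi$ is odd, nondecreasing, and subadditive on $\mathbb R_+$. Hence

$$\mathbb E|\psi(j)-\psi(j')|\ge\mathbb E\big[\varphi(|j-j'|)\,\mathbf 1_{k\text{ lies between }j\text{ and }j'}\big]\ge\tfrac13\,\mathbb E\,\varphi(|j-j'|).$$

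The last inequality holds by symmetry, because one of any three numbers lies between the other two. Thus $\mathbb E\,\varphi(|j-j'|)=O(\delta)$, and (24) holds for some $s^*$.

*Part 5: decoding.* Let $s_1^*,s_2^*$ be the indices found for the two blocks. They can be computed from $z$ without querying $\chi$. Put

$$\bar\chi=\sum_{k,l}H_k(s_1^*)H_l(s_2^*)\,\chi(k,l).$$

Since $\sum_k|H_k(s)-H_k(s')|\le2\varphi(|s-s'|)$, relation (24) yields

$$\sum_k|v_k(\pi^i)-H_k(s_i^*)|=O(\delta),\qquad\text{and hence}\qquad\lambda_i=1-\tfrac12\bar\chi_i+O(\delta).$$

The boundary condition on $\chi$ gives $\bar\chi_i\le0$ in Case 1 and $\bar\chi_i\ge0$ in Case 2. Combined with the bounds on $\lambda_i$ from Part 4, this shows that $|\bar\chi_i|=O(\delta)$ in all three cases.

Choose $W$ so large that $\|\bar\chi\|_1<1$. The vector $\bar\chi$ is a convex combination of values of $\chi$ at the corners of one grid cell, and no two of these values are opposite unit vectors. If all of them were nonzero, we would have $\|\bar\chi\|_1=1$. Hence one corner is a zero of $\chi$, and four more queries locate it. By the theorem of Chen and Teng, finding a $\delta$-solution requires $\Omega(K)=2^{\Omega(m)}$ expected evaluations.

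Finally, shrink $C$ by the factor $2R$ and divide the mappings by a suitable number $\Lambda=O(\beta R^3)$, independent of $\chi$, so that (A) holds. Both the accuracy $\delta$ and the modulus $\gamma/4$ become

$$\frac{\delta}{2R\Lambda}=\Omega(m^{-3}).$$

Choose $K$ so that $m$ is a sufficiently small constant multiple of $\varepsilon^{-1/3}$. Then the last quantity is at least $\varepsilon$, the dimension is $O(m^3)=O(1/\varepsilon)$, and (a) and (b) follow. $\triangle$

Theorem 3.1 allows free solution of the AEPs (2), so it applies to the oracle model of Theorem 2.1. Together with Remark 2.1, it also gives the same separation using evaluations alone. For $\varepsilon$-strongly pseudomonotone mappings satisfying (A), the number of evaluations needed is polynomial in $1/\varepsilon$ for two terms and exponential in a power of $1/\varepsilon$ for three.
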